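# WHEN BAYESIAN LEARNING REVEALS THE GAME

Claude

*Autonomous unpublished manuscript*

## Abstract

In Jordan's model of Bayesian learning, myopic players who know only their own payoffs come to forecast Nash equilibrium play. This paper asks whether they also learn the game. We assume that the common prior is independent across players and absolutely continuous, and we consider plays along which the forecasts converge, as they almost surely do when the equilibrium is unique. It is proved that, with probability one, such a play reveals all payoff functions up to strategic equivalence if and only if there are two players, the limit is completely mixed, and each equilibrium strategy satisfies an explicit entropy condition. Among $3\times3$ games with a unique, completely mixed equilibrium, the condition holds on one open set and fails on another. The proof rests on an exact formula, valid for any number of players, for the exponential rate of convergence to a completely mixed equilibrium. Given the limit, neither the rate nor the condition depends on the prior.

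## 1. Introduction

A player who can forecast his opponents' behavior need not know much about their objectives. In a $k\times k$ game, a payoff matrix has $k(k-1)-1$ strategically relevant parameters, and a completely mixed equilibrium determines only $k-1$ of them. However, players who reach equilibrium by learning observe more than the equilibrium. They see infinitely many best responses to forecasts which differ slightly from it. The question is whether these responses supply the missing parameters.

The forecasting side of Bayesian learning has been studied extensively. Jordan (1990) introduced *Bayesian strategy processes*, in which myopic players with independently drawn payoff functions play a Bayesian Nash equilibrium in each period, and proved that their forecasts approach the set of Nash equilibria. Kalai and Lehrer (1993) and Jordan (1995) treat patient players, and Nyarko (1998) dispenses with the common prior. The work closest to ours is Jordan (1992), which shows that convergence to a regular equilibrium is exponentially fast when the prior is sufficiently uniform. The identification of payoffs has been studied in other settings. Barbara et al. (2026) estimate the set of payoffs consistent with observed equilibrium play, and Alanqary et al. (2026) describe what best responses disclose to a moderator who controls the players' beliefs. In a Bayesian strategy process nobody designs the experiments, and their size goes to zero. I know of no earlier criterion for such a process to reveal the game, and of no earlier determination of its exponent when players have more than two strategies.

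The present paper obtains both from one quantity. If $r$ is a mixed strategy over $k$ pure strategies and $P$ is a partition of those strategies, let $H(r;P)$ be the entropy of the block in which a draw from $r$ falls. Put

$$\lambda(r)=\min_{|P|\ge2}\ \frac{H(r;P)}{|P|-1},\tag{1}$$

and call $r$ *balanced* if the partition into singletons attains the minimum.

There are two main results. Both hold with probability one, for every absolutely continuous product prior and every selection of Bayesian Nash equilibria, on the event that the forecasts converge to some $\sigma=(\sigma_p)_p$. Theorem 3.7 states that if $\sigma$ is completely mixed, then the distance from the forecast to $\sigma$ after $t$ periods is $\exp(-t\min_p\lambda(\sigma_p)+o(t))$. Corollary 4.4 states that play reveals the whole game if and only if there are two players, $\sigma$ is completely mixed, and $\sigma_1$ and $\sigma_2$ are balanced. Thus Rock-Paper-Scissors has a neighborhood in which the game is almost surely learned. A weighted version with equilibrium $(1/5,2/5,2/5)$ has a neighborhood in which two parameters of each payoff matrix almost surely stay hidden.

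The reason for the threshold is geometric. Suppose there are two players. If a player's equilibrium strategy is balanced, the forecasts to which he responds approach their limit from a dense set of directions, and his choices trace out his best response regions. If it is not balanced, some payoff comparisons are learned exponentially faster than others. The forecasts then flatten against a proper subspace, and the experiments needed to identify the remaining parameters are never made.

Section 2 contains the definitions and an example. Section 3 determines the rate of convergence, Section 4 treats revelation, and Section 5 notes what is left open.

## 2. Bayesian Strategy Processes and Revelation

**2.1 Definitions:** Each of $n\ge2$ players $p$ has a finite strategy set $S_p$ with $k_p\ge2$ elements. Let $S=\prod_pS_p$ and $D=\#S$. A game is a profile $(\pi_p)_p$ of payoff functions in the unit ball $B$ of $\mathbb R^S$. The prior is $\mu=\mu_1\times\cdots\times\mu_n$. *Throughout the paper, each $\mu_p$ is absolutely continuous with respect to Lebesgue measure.*

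A *Bayesian strategy process* (BSP) for $\mu$ is a probability measure on $B^n\times S^\infty$, with marginal $\mu$, such that after every history $s^t=(s_1,\dots,s_t)$ of positive probability:

i) the conditional distribution of $s_{t+1}$ is a product $x_{1t}\times\cdots\times x_{nt}$; and

ii) almost surely, $s_{p,t+1}$ maximizes the expectation of $\pi_p$ against $y_{pt}=\prod_{q\ne p}x_{qt}$.

We call $x_t=(x_{pt})_p$ the *forecast*. Jordan (1990, Proposition 2.6 and Theorem 3.2) proves that a BSP exists, and that the distance from $x_t$ to the set of Nash equilibria of the realized game tends to zero almost surely. We fix an arbitrary BSP from now on.

**2.2 Definitions:** Let $V_p$ be the space of vectors in $\mathbb R^{S_p}$ whose coordinates sum to zero. We also regard its elements as payoff functions which depend only on $s_p$. If $\theta\in\mathbb R^S$ is a payoff function for $p$ and $y\in\mathbb R^{S_{-p}}$, let $\theta[y]\in V_p$ be the vector $\big(\sum_{s_{-p}}\theta(a,s_{-p})y(s_{-p})\big)_{a\in S_p}$ with its mean subtracted. Write $\xi_{pt}=\pi_p[y_{pt}]$. The payoff functions consistent with an infinite play form the cone

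$$C_p(s^\infty)=\{\theta\in\mathbb R^S:\ s_{p,t+1}\text{ maximizes }\theta[y_{pt}]\text{ for every }t\ge0\}.$$

Choices cannot disclose the scale of $\pi_p$, or a term which is independent of $s_p$. Accordingly, let $\langle\pi_p\rangle$ be the linear span of $\pi_p$ and the functions of $s_{-p}$ alone. We say that $\pi_p$ is *revealed* if $C_p(s^\infty)\subset\langle\pi_p\rangle$, and that the game is revealed if every $\pi_p$ is. Remarks 4.5 restate this in terms of posterior beliefs.

**2.3 Definitions:** Logarithms are natural, $H(r)$ is the entropy of $r$, and $|\cdot|$ is the Euclidean norm. A partition of $S_p$ is *discrete* if its blocks are singletons. For a partition $P$ and $v\in V_p$, let $\|v\|_P$ be the largest value of $|v_a-v_b|$ for $a,b$ in the same block. For the one-block partition this is a norm, written $\|v\|$. The subspace $V(P)=\{v\in V_p:\|v\|_P=0\}$ has dimension $|P|-1$. If $P$ is not discrete, define

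$$\lambda_P(r)=\min_Q\ \frac{H(r;Q)-H(r;P)}{|Q|-|P|},\tag{2}$$

where $Q$ ranges over the strict refinements of $P$. This is a continuous function of $r$ with values in $[0,\log k_p]$. For the one-block partition it equals $\lambda(r)$. If $k_p\ge3$, let $\lambda'(r)$ be the minimum in (1) with the discrete partition excluded.

**2.4 Remarks:** Formula (1) has the same form as the strength of a graph (Cunningham (1985)). It is easy to evaluate. If $r_1\le\cdots\le r_k$, then

$$\lambda(r)=\min_{1\le j<k}\ \frac1j\,H(r_1,\dots,r_j,\ r_{j+1}+\cdots+r_k).\tag{3}$$

Indeed, the $i$ least probable blocks of any partition have total probability at least $r_1+\cdots+r_i$. Hence the distribution in (3) majorizes that of every partition with $j+1$ blocks, and so has the least entropy among them.

Every $r$ is balanced when $k=2$. When $k=3$, $r$ is balanced if and only if $H(r_1,1-r_1)\ge H(r)/2$.

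**2.5 Example:** For positive weights $\alpha$, consider the zero-sum game with row payoffs proportional to

$$\begin{pmatrix}0&-\alpha_3&\alpha_2\\ \alpha_3&0&-\alpha_1\\ -\alpha_2&\alpha_1&0\end{pmatrix}.$$

In its unique equilibrium, both players use the strategy $r$ proportional to $\alpha$. The indifference equations are nonsingular, so every nearby bimatrix game also has a unique equilibrium, close to this one. The last column below gives the conclusion of Corollary 4.4 for $\mu$-almost every nearby game.

| $\alpha$ | $H(r_1,1-r_1)$ | $H(r)/2$ | Game revealed? |
|---|---|---|---|
| $(1,1,1)$ | 0.637 | 0.549 | yes |
| $(2,3,3)$ | 0.562 | 0.541 | yes |
| $(1,2,2)$ | 0.500 | 0.527 | no |
| $(1,1,8)$ | 0.325 | 0.320 | yes |

The smaller number in each row is $\lambda(r)$. The last row shows that a balanced strategy can be far from uniform. Revelation fails when one strategy is sufficiently rarer than both of the others.

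## 3. The Rate of Convergence to Nash Equilibrium

One half of the rate formula has a simple explanation. Suppose that everything about the game is known except for a constant added to player $p$'s payoffs on each block of a partition $P$. There are then $|P|-1$ unknown numbers, and the only evidence about them is the sequence of blocks in which he plays. This carries $H(\sigma_p;P)$ units of information per period, so convergence cannot be faster than (1) allows.

The harder half is that there is no other obstacle. Partitions arise because, at a given resolution, the strategies group into clusters within which payoff differences are already known. We will account for the information received at all resolutions at once.

**3.1 Conventions:** Define forecasts arbitrarily after histories of probability zero. Let $\Pr$ be the uniform distribution on the cube of games with all payoffs in $(-1,1)$. There are countably many histories, so in $\Pr$-almost every game no player is indifferent between two strategies after any history. Such a game generates a unique play, which under the BSP is almost surely the realized play.

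We calculate under $\Pr$, and "almost surely" in our statements refers to $\mu$. Every $\Pr$-null set is $\mu$-null. Auxiliary parameters are chosen from countable sets, so they may depend on the game. Constants $c$ may change from line to line.

We use two standard facts. First, if $x_t\to\sigma$, then the empirical frequencies of player $p$'s strategies converge to $\sigma_p$ almost surely, by the martingale law of large numbers. Second, in Lebesgue-almost every game all equilibria are regular (Harsanyi (1973)). In particular, unused strategies are strictly inferior, and at a completely mixed equilibrium the derivative of $x\mapsto(\pi_p[\prod_{q\neq p}x_q])_p$ is an invertible map of $\prod_pV_p$ to itself. For two players $p,q$, this says that each map $\pi_p[\,\cdot\,]:V_q\to V_p$ is an isomorphism.

**3.2 Observers:** An *observer* has prior $\Pr$, sees the history, and has one of the following kinds of additional information.

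- Observer $O_i$, for $i\ge0$, knows the dyadic subcube of side $2^{1-i}$ which contains the game. Thus $O_0$ has no additional information.
- Observer $O_*$ is concerned with one player $p$. He knows $\pi_q$ for $q\ne p$, and he knows $\pi_p$ up to the addition of an element of $V_p$.

After $t$ periods, an observer's conditional distribution of $\pi_p$ is uniform on a bounded convex set $K_{pt}$. The set $K_{p,t+1}$ consists of those $\theta\in K_{pt}$ for which $s_{p,t+1}$ is the unique best response to $y_{pt}$. Let $r_{pt}$ be his conditional distribution of $s_{p,t+1}$, and let $K^0_{pt}\supset K_{pt}$ be the set belonging to $O_0$. Since $\Pr$ and $\mu$ are product measures,

$$\prod_{t<T}r_{pt}(s_{p,t+1})=\frac{\operatorname{vol}K_{pT}}{\operatorname{vol}K_{p0}},\qquad \prod_{t<T}x_{pt}(s_{p,t+1})=\mu_p(K^0_{pT}),$$

where volume is taken in the affine hull of $K_{p0}$. Define the width

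$$w_{pt}(P)=\sup\{\|(\theta-\theta')[y_{pt}]\|_P:\ \theta,\theta'\in K_{pt}\}.$$

If $\theta$ is uniform on a convex set of dimension at most $D$, and $L$ is an affine function whose range on this set has length $w>0$, then for every interval $I$,

$$\Pr(L(\theta)\in I)\le D\,|I|/w.\tag{4}$$

Indeed, the closure of the set contains the two cones joining any level set of $L$ to points where $L$ is extreme. This bounds the density of $L(\theta)$ by $D/w$.

**3.3 Proposition:**

i) *Almost surely, for all large $t$, all $\theta\in K^0_{pt}$ and all $P$, we have $\|\theta[y_{pt}]\|_P\le2t^2\|\xi_{pt}\|_P$. Hence $w_{pt}(P)\le4t^2\|\xi_{pt}\|_P$ for every observer.*

ii) *If $\lambda_P(r_{pt})>0$, then $\|\xi_{pt}\|_P\le w_{pt}(P)$.*

iii) *For each observer $O_i$, $r_{pt}-x_{pt}\to0$ almost surely.*

iv) *If an observer is specified for each horizon $T$, then almost surely*

$$\sum_{t<T}|r_{pt}-x_{pt}|^2\le4\log\frac{\operatorname{vol}K_{pT}}{\operatorname{vol}K_{p0}\cdot\mu_p(K^0_{pT})}+O(\log T).\tag{5}$$

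*If the observer is $O_{i(T)}$, the right side is at most $4D\,i(T)+O(\log T)$.*

**Proof:** By (4), the probability that $|\xi_{pt}(a)-\xi_{pt}(b)|$ is less than $t^{-2}$ times the length of the range of this difference over $K^0_{pt}$ is at most $2D/t^2$. The Borel-Cantelli lemma gives (i).

Under the hypothesis of (ii), every strategy in a nonsingleton block has positive probability, since otherwise splitting it off would add no entropy. Each difference within a block therefore takes both signs on $K_{pt}$. This gives (ii).

The rest is the usual Hellinger argument (cf. Kabanov, Liptser, and Shiryaev (1977)). Put $\rho_t=\sum_a\sqrt{r_{pt}(a)x_{pt}(a)}$, so that $|r_{pt}-x_{pt}|^2\le8(1-\rho_t)$. Since $\rho e^{1-\rho}\le1$, the product

$$N_T=\prod_{t<T}e^{1-\rho_t}\sqrt{x_{pt}(s_{p,t+1})/r_{pt}(s_{p,t+1})}$$

is a nonnegative supermartingale for the observer. Taking logarithms gives (5) with $8\log N_T$ as the last term. By Markov's inequality and Borel-Cantelli, $N_T\le T^2$ for large $T$, even if the observer varies with $T$. For a fixed observer, $N_T$ is almost surely bounded.

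Finally, $\operatorname{vol}K^0_{pT}/\mu_p(K^0_{pT})$ is a nonnegative supermartingale under $\mu$, so it too is almost surely bounded. For $O_i$, the fraction in (5) is at most $2^{iD}$ times this ratio. This proves (iv). For fixed $i$ it bounds the left side of (5) uniformly in $T$, which proves (iii). ∎

The next proposition constructs a measure of uncertainty which contracts at the required rate. It borrows the device of summing entropies over scales, with randomly shifted grids, from fractal geometry (Hochman and Shmerkin (2012), Varjú (2019)). Multiscale potentials for cutting convex sets also appear in Liu, Paes Leme, and Schneider (2021).

Given $P$ and a bounded random vector $X$ in $V_p$, let $w_{ab}$ be the length of the range of $X_a-X_b$, and let $w(X)$ be the largest $w_{ab}$ for $a,b$ in the same block. When $P$ has one block, call $X$ *$\kappa$-thin* if $w_{ab}\le\kappa w(X)$ for some $a\ne b$.

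**3.4 Proposition:** *Let $\varepsilon>0$. There are $\gamma,\kappa,c>0$, depending only on $\varepsilon$ and $D$, such that for each nondiscrete partition $P$ of $S_p$ there is a functional $\Psi\ge0$ of the distribution of $X$ satisfying*

i) *$\Psi(0)=0$ and $\Psi(X')\le\Psi(X)+c\,w(X'-X)^\gamma$ for all bounded $X,X'$.*

*Suppose further that $X$ is an affine function of a uniform point of a bounded convex set of dimension at most $D$, and that $w_{ab}>0$ for all $a\ne b$. Let $a^*$ maximize $X_a$, let $r$ be the distribution of $a^*$, and put $\ell=\lambda_P(r)$. Then*

ii) *$\Psi(X)\ge w(X)^\gamma/c$;*

iii) *$\mathbb E\,\Psi(X\mid a^*)\le(1-\gamma(\ell-\varepsilon))\Psi(X)$, where $X\mid a^*$ denotes the conditional distribution; and*

iv) *if $P$ has one block, $k_p\ge3$, and $X$ is $\kappa$-thin, then (iii) holds with $\ell=\lambda'(r)$.*

**Proof:** Write $k=k_p$. For each pair $a<b$ in the same block, take $\zeta_{ab}$ uniform on $[0,1]$, independently of each other and of $X$. For $0<\gamma\le1/4$, define

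$$Z_\delta=\big(\lfloor(X_a-X_b)/\delta+\zeta_{ab}\rfloor\big)_{ab},\qquad\Phi(\delta)=H(Z_\delta\mid\zeta),\qquad\Psi(X)=\int_0^\infty\Phi(\delta)\,\delta^{\gamma-1}d\delta.$$

Because the shifts are uniform, adding a constant vector to $X$ does not change $\Phi$.

If two random variables, independent of the shift, differ by at most $z\delta$, then their rounded values differ by an integer of absolute value at most $\lceil z\rceil$. This integer is nonzero with probability at most $z$. Its entropy is therefore at most

$$\psi(z)=\log^+z+c_0\min(1,\sqrt z),\tag{6}$$

where $c_0$ is an absolute constant. After translating $X'$, it follows that $\Phi_{X'}(\delta)\le\Phi_X(\delta)+k^2\psi(w(X'-X)/\delta)$. Integration gives (i). Now write $w=w(X)$. By (4), $\Phi(\delta)\ge\log^+(w/(D\delta))$, and integration gives (ii).

For (iii), choose in each block a minimum spanning tree for the lengths $w_{ab}$. Let $A=\sum_ew_e^\gamma$, summed over all tree edges. The triangle inequality gives $w^\gamma\le kA$. Given $\zeta$ and the tree coordinates of $Z_\delta$, each other coordinate has at most $k$ possible values. Hence (6) implies that

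$$\Phi(\delta)\le\sum_e\log^+(w_e/\delta)+c_1\quad(\delta\le w),\qquad\Phi(\delta)\le c_1\sqrt{w/\delta}\quad(\delta>w).$$

Integrating,

$$\Psi(X)\le(1+c_2\gamma)A/\gamma^2,\tag{7}$$

where $c_1$ and $c_2$ depend only on $D$.

Let $Q_\delta$ be the partition into the components which remain when tree edges longer than $\delta$ are deleted. Then $\int_0^\infty(|Q_\delta|-|P|)\delta^{\gamma-1}d\delta=A/\gamma$. By minimality of the trees, $w_{ab}>\delta$ whenever $a,b$ lie in the same block of $P$ and in different blocks of $Q_\delta$.

Let $R>1$ and put $Q=Q_{R\delta}$. By (4), outside an event of probability $k^2D/R$, we have $|X_a-X_b|>\delta$ for all pairs separated by $Q$ but not by $P$. The signs of these differences can then be read from $(Z_\delta,\zeta)$. These signs and the $P$-block of $a^*$ determine the $Q$-block of $a^*$, because $a^*$ beats every strategy in the other $Q$-blocks of its $P$-block.

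By Fano's inequality, we can therefore fix $R$, depending only on $\varepsilon$ and $D$, so that the entropy of the $Q$-block of $a^*$, given its $P$-block and $(Z_\delta,\zeta)$, is at most $\varepsilon/3$. Then

$$\Phi_X(\delta)-\mathbb E\,\Phi_{X\mid a^*}(\delta)=I(a^*;Z_\delta\mid\zeta)\ge H(r;Q)-H(r;P)-\varepsilon/3.$$

Mutual information is also nonnegative, so the left side is at least $(\ell-\varepsilon/3)(|Q|-|P|)$, whether or not $Q=P$.

In case (iv), the same bound holds with $\ell=\lambda'(r)$ unless $Q$ is discrete, which requires $R\delta<\kappa w$. Discarding these values of $\delta$ reduces the integrated bound by at most $(k^2\log k)\kappa^\gamma R^{-\gamma}A/\gamma$. Given $\gamma$, choose $\kappa$ so that $(D^2\log D)\kappa^\gamma\le\varepsilon/3$. In both cases we obtain

$$\Psi(X)-\mathbb E\,\Psi(X\mid a^*)\ge(\ell-2\varepsilon/3)^+R^{-\gamma}A/\gamma.$$

Since $\ell\le\log D$, (7) shows that this is at least $\gamma(\ell-\varepsilon)\Psi(X)$ when $\gamma$ is small enough. ∎

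To iterate this estimate we must allow for the movement of the forecasts. Fix an observer, a set $J$ of players (with $J=\{p\}$ for $O_*$), and nondiscrete partitions $P_p$ for $p\in J$. Define

$$w_t=\max_{p\in J}w_{pt}(P_p),\qquad\ell_t=\min_{p\in J}\lambda_{P_p}(r_{pt}),$$

$$e_t=\max_{p\in J}\ \sup_{\theta,\theta'\in K_{p,t+1}}\|(\theta-\theta')[y_{p,t+1}-y_{pt}]\|_{P_p}.$$

Note that $w_{t+1}\le w_t+e_t$.

**3.5 Proposition:** *Let $\varepsilon>0$. There are $\eta,\kappa,c>0$, depending only on $\varepsilon$ and the strategy sets, such that for each $T\ge2$ the following holds with $\Pr$-probability at least $1-T^{-2}$. Whenever $0\le\tau\le\tau'\le T$ and $e_t\le\eta w_t$ for all $\tau\le t<\tau'$,*

$$w_{\tau'}\le T^c\,w_\tau\exp\Big(-\sum_{\tau\le t<\tau'}(\ell_t-\varepsilon)\Big).\tag{8}$$

*If $J=\{p\}$, $k_p\ge3$, and $P_p$ has one block, then $\ell_t$ may be replaced by $\lambda'(r_{pt})$ in every period in which the observer's conditional distribution of $\xi_{pt}$ is $\kappa$-thin.*

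**Proof:** Apply Proposition 3.4 with $\varepsilon/2$. Let $\Psi_t$ be the sum over $p\in J$ of the functional of the observer's conditional distribution of $\xi_{pt}$ after $t$ periods. Let $\Psi_t^+$ be the corresponding sum for the same vectors $\xi_{pt}$, conditioned on $t+1$ periods. By 3.4 (i and ii), $\Psi_t$ lies between constant multiples of $w_t^\gamma$. For the same reason, if $\eta$ is small, then $e_t\le\eta w_t$ implies

$$\Psi_{t+1}\le\Psi_t^++(\gamma\varepsilon/2)\Psi_t.$$

By 3.4 (iii), or 3.4 (iv) in thin periods, the variable

$$M_t=(\Psi_t^+/\Psi_t+\gamma\varepsilon/2)\,e^{\gamma(\ell_t-\varepsilon)}$$

has conditional expectation at most one. Hence each of the at most $T^2$ nonempty products $\prod_{\tau\le t<\tau'}M_t$ exceeds $T^4$ with probability at most $T^{-4}$. If none does, then under the stated hypothesis $\Psi_{\tau'}\le T^4\Psi_\tau\exp(-\gamma\sum_{\tau\le t<\tau'}(\ell_t-\varepsilon))$. This gives (8). ∎

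By Borel-Cantelli, the conclusion holds almost surely for all large $T$, even if the observer varies with $T$. The last tool is a counting argument.

**3.6 Proposition:** *Let $P$ be a partition of $S_p$ with $d+1\ge2$ blocks. Call the set of games obtained from a given game by adding elements of $V(P)$ to $\pi_p$ a fiber. Let $A_t$ be measurable sets of games. Suppose that, for all large $t$, each fiber, and each history $s^t$, the games of the fiber which lie in $A_t$ and generate $s^t$ have $d$-dimensional volume at most $t^ce^{-\beta t}$. Then almost surely, if $x_t\to\sigma$ and $H(\sigma_p;P)<\beta$, the game lies in only finitely many $A_t$.*

**Proof:** Along a fiber, the other players' responses to any history are fixed, and so is player $p$'s ranking of the strategies within each block. Thus $s^t$ is determined by the sequence of blocks in which $p$ plays. For $\beta'<\beta$, at most $(t+1)^{d+1}e^{\beta't}$ such sequences have empirical entropy at most $\beta'$ (Cover and Thomas (2006), Section 11.1). By Fubini's theorem, the games in $A_t$ which generate such sequences have $\Pr$-probability summable in $t$. The empirical entropy converges to $H(\sigma_p;P)$, so Borel-Cantelli completes the proof. ∎

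**3.7 Theorem:** *For every BSP with absolutely continuous priors, almost surely on the event that $x_t$ converges to a completely mixed profile $\sigma$,*

$$\lim_{t\to\infty}\frac1t\log|x_t-\sigma|=-\min_p\lambda(\sigma_p).$$

*If there are two players $p$ and $q$, then also $\lim_{t\to\infty}t^{-1}\log|x_{qt}-\sigma_q|=-\lambda(\sigma_p)$.*

**Proof:** For the first assertion, let $J$ contain all players and put $z_t=x_t-\sigma$. For the second, let $J=\{p\}$ and put $z_t=x_{qt}-\sigma_q$. Write $\lambda=\min_{p\in J}\lambda(\sigma_p)$. The limit $\sigma$ is a regular equilibrium, so for large $t$ the ratio of $|z_t|$ to $\max_{p\in J}\|\xi_{pt}\|$ lies between positive constants.

Use observer $O_i$ and one-block partitions. By 3.3 (iii), $\ell_t\to\lambda>0$. Then 3.3 (ii) gives $|z_t|\le cw_t$ for large $t$. The observer's sets have diameter at most $c2^{-i}$, so for large $t$,

$$e_t\le c2^{-i}(|z_t|+|z_{t+1}|)\le c'2^{-i}(2w_t+e_t),$$

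with constants independent of $i$. Given $\varepsilon$, choose $i$ so large that $e_t\le\eta w_t$ for all large $t$. Applying (8) with $\tau$ fixed and $\tau'=T$ gives $|z_T|\le e^{-(\lambda-\varepsilon)T+o(T)}$.

For the reverse inequality, let $p\in J$ and a partition $P$ with $d+1$ blocks attain $\lambda$. Let $\rho>\lambda$ and $A_t=\{\|\xi_{pt}\|\le e^{-\rho t}\}$. With the history held fixed, adding $u\in V(P)$ to $\pi_p$ translates $\xi_{pt}$ by $u$. Proposition 3.6 therefore applies with $\beta=d\rho>H(\sigma_p;P)$, and $\|\xi_{pt}\|>e^{-\rho t}$ for all large $t$. ∎

## 4. Revelation of Payoffs

A change in a payoff function goes undetected if its effect on every comparison is smaller than the margin by which that comparison is decided. We begin by showing that the margins between the blocks of a minimizing partition are as large as Theorem 3.7 permits.

**4.1 Proposition:** *Almost surely, the following holds. Suppose that $x_t\to\sigma$, that $\lambda=\lambda(\sigma_p)$ is attained by a partition $P$ with $d+1$ blocks, and that $\|\xi_{pt}\|\le e^{-\lambda t+o(t)}$. Then*

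i) *$|\xi_{pt}(a)-\xi_{pt}(b)|\ge e^{-\lambda t-o(t)}$ whenever $a$ and $b$ lie in different blocks;*

ii) *the least distance from the origin to an affine hull of at most $d$ of the vectors $\xi_{p0},\dots,\xi_{pt}$ is at least $e^{-\lambda t-o(t)}$; and*

iii) *if $\Delta\in\mathbb R^S$ satisfies $\Delta[y_{pt}]\in V(P)$ for all $t$, and $\|\Delta[y_{pt}]\|=O(e^{-\rho t})$ for some $\rho>\lambda$, then $\pi_p+\alpha\Delta\in C_p(s^\infty)$ for all sufficiently small $|\alpha|$.*

**Proof:** Given $\rho_2>\lambda$, choose $\rho_1<\lambda$ so that $\beta=(d-1)\rho_1+\rho_2$ exceeds $d\lambda=H(\sigma_p;P)$. Let $A_t$ be the event that $\|\xi_{pt}\|\le e^{-\rho_1t}$ and that one of the quantities in (i) or (ii) is at most $e^{-\rho_2t}$.

With the history fixed, adding $u\in V(P)$ to $\pi_p$ translates all of $\xi_{p0},\dots,\xi_{pt}$ by $u$. The first condition confines $u$ to a set of diameter $O(e^{-\rho_1t})$. The second confines it to one of $O(t^d)$ slabs of width $O(e^{-\rho_2t})$. In case (ii) this is because each affine hull has dimension less than $d$, so some unit vector in $V(P)$ is orthogonal to its direction space. Proposition 3.6 now gives (i) and (ii).

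The perturbation in (iii) changes no comparison within a block. For $|\alpha|\le1$, (i) shows that it changes no comparison between blocks after some fixed period. The finitely many earlier comparisons are strict, so they are preserved when $|\alpha|$ is small. ∎

**4.2 Theorem:** *For every BSP with absolutely continuous priors, almost surely on the event that $x_t$ converges to some $\sigma$:*

i) *if $\sigma_p$ is not completely mixed, then $\pi_p$ is not revealed; and*

ii) *if $n\ge3$, $\sigma$ is completely mixed, and $p$ minimizes $\lambda(\sigma_p)$, then $\pi_p$ is not revealed.*

**Proof:** If $\sigma_p(b)=0$, then $b$ is strictly inferior at $\sigma$. It is therefore played only finitely often, each time as a strict best response. Lowering one entry $\pi_p(b,s_{-p})$ slightly gives an element of $C_p(s^\infty)$. This element lies in $\langle\pi_p\rangle$ only if $\pi_p(b,\cdot)-\pi_p(a,\cdot)$ is a multiple of a coordinate vector for $a\ne b$, which is a null event. This proves (i).

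For (ii), let $F$ be a block of a partition attaining $\lambda=\lambda(\sigma_p)>0$. Choose two other players $q,q'$ and strategies $b\in S_q$, $b'\in S_{q'}$. Define

$$\Delta(s)=1_F(s_p)\,\big(1_{\{s_q=b\}}-\sigma_q(b)\big)\big(1_{\{s_{q'}=b'\}}-\sigma_{q'}(b')\big).$$

Forecasts are product distributions, so Theorem 3.7 gives $\|\Delta[y_{pt}]\|\le|x_t-\sigma|^2=e^{-2\lambda t+o(t)}$. It also gives $\|\xi_{pt}\|\le e^{-\lambda t+o(t)}$. Hence 4.1 (iii) applies.

As a function of the opponents' mixed strategies, $\Delta[\,\cdot\,]$ is not identically zero, but its derivative at $\sigma$ vanishes. By regularity, the derivative of $\pi_p[\,\cdot\,]$ does not vanish. Thus $\Delta\notin\langle\pi_p\rangle$. ∎

**4.3 Theorem:** *Let $n=2$. For every BSP with absolutely continuous priors, almost surely on the event that $x_t$ converges to a completely mixed profile $\sigma$, the payoff function $\pi_p$ is revealed if and only if $\sigma_p$ is balanced.*

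**Proof:** Let $q$ be the other player, and write $k=k_p$ and $\lambda=\lambda(\sigma_p)$. We take $J=\{p\}$ and drop the subscript $p$ from $\xi$, $y$, $r$, and $K$. By Theorem 3.7,

$$\|\xi_t\|=e^{-\lambda t+o(t)},\qquad|y_t-\sigma_q|=e^{-\lambda t+o(t)}.\tag{9}$$

For $\theta\in\mathbb R^S$, define the linear map $g_\theta:V_p\to V_p$ by $g_\theta(\pi_p[z])=\theta[z]$ for $z\in V_q$. It is well defined by regularity, it depends linearly on $\theta$, and it is the identity when $\theta=\pi_p$.

Every strategy is played infinitely often, so each $\theta\in C_p(s^\infty)$ satisfies $\theta[\sigma_q]=0$. For such $\theta$ we have $\theta[y_t]=g_\theta\xi_t$, and $\theta\in\langle\pi_p\rangle$ if and only if $g_\theta$ is a multiple of the identity. This settles the case $k=2$. Assume from now on that $k\ge3$.

***The balanced case.*** We first exclude ties in (1). If $2\le|P|<k$, then $H(r;P)/(|P|-1)-H(r)/(k-1)$ is real analytic on the open simplex. It is negative near a distribution divided equally between two strategies of one block, so its zero set is null. Adding elements of $V_q$ to $\pi_q$ moves the solution $\sigma_p$ of $\pi_q[\sigma_p]=0$ by an affine bijection. Hence ties occur in a null set of games, and we may assume that

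$$\lambda=H(\sigma_p)/(k-1)<\lambda'(\sigma_p).$$

Use observer $O_*$ and the one-block partition. Then $e_t=0$, and $w_t$ is the diameter of $K_t$ in the norm $\|\cdot\|$. By 3.3 (i) and (9), $w_T\le e^{-\lambda T+o(T)}$. Since $K_T$ has dimension $k-1$, it follows that $\operatorname{vol}K_T\le e^{-H(\sigma_p)T+o(T)}$. The convergence of forecasts and frequencies gives $\mu_p(K_T^0)=e^{-H(\sigma_p)T+o(T)}$. Therefore (5) implies

$$\sum_{t<T}|r_t-\sigma_p|^2=o(T).\tag{10}$$

Apply Proposition 3.5 with $\varepsilon<\lambda'(\sigma_p)-\lambda$. If the $\kappa$-thin periods had density one, then (8) and (10) would give $w_T\le e^{-(\lambda'(\sigma_p)-\varepsilon)T+o(T)}$. This contradicts (9), because $\|\xi_T\|\le w_T$ for infinitely many $T$ by (10) and 3.3 (ii). The periods which are not thin thus have positive upper density. By (10), infinitely many of them also satisfy $\min_ar_t(a)\ge\alpha$, where $\alpha=\min_a\sigma_p(a)/2$.

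Consider a large $t$ of this kind. The sets $K_t$ shrink to a point interior to the cube, so $K_t$ is cut out by the best response inequalities alone. Each of these bounds a difference of two coordinates of the unknown element of $V_p$. The observer's conditional distribution of $\xi_t$ is consequently uniform on a polytope

$$\{v\in V_p:\ v_a-v_b<h_{ab}\ \text{ for all }a\ne b\}.$$

Strategy $a$ can be chosen only when $0\le v_a-v_b<h_{ab}$. Since the period is not thin, (4) gives $\alpha\le Dh_{ab}/(\kappa w_t)$. Thus the polytope, whose diameter is $w_t$, contains the open ball of radius $\alpha\kappa w_t/D$ about the origin. For any nonempty open cone $\Gamma\subset V_p$, the conditional probability that $\xi_t\in\Gamma$ is therefore bounded away from zero along these periods.

Let $A$ be the event that $\xi_t\notin\Gamma$ for every $t$. On the event $w_t\to0$, the observer's limiting information determines the game. By Lévy's martingale theorem, his conditional probability of $A$ converges there to $1_A$ almost surely. We have just shown that it does not converge to one, so $A$ does not occur. Applying this to a countable base of open cones shows that the directions $\xi_t/|\xi_t|$ are dense in the unit sphere of $V_p$.

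Now let $\theta\in C_p(s^\infty)$. The maximizing coordinate of $\xi_t$ also maximizes $g_\theta\xi_t$. By density, $g_\theta$ maps each cone $\{v:v_a=\max_bv_b\}$ into itself. The intersection of these cones over $a\ne b$ is the ray through the vector $v^b$ whose coordinate $b$ is $1-k$ and whose other coordinates are $1$. Hence every $v^b$ is an eigenvector of $g_\theta$. The only linear relation among these vectors is $\sum_bv^b=0$, so their eigenvalues are equal. Thus $\pi_p$ is revealed.

***The unbalanced case.*** Among the partitions attaining (1), let $P$ have the most blocks, and put $d=|P|-1$. Then $P$ is not discrete. Every strict refinement $Q$ satisfies $H(\sigma_p;Q)>\lambda(|Q|-1)$, so $\lambda_P(\sigma_p)>\lambda+2\beta$ for some $\beta>0$. From here on, $w_t$, $e_t$, and $\ell_t$ refer to $P$, and Proposition 3.5 is applied with $\beta$ in place of $\varepsilon$. We will show in three steps that $\|\xi_t\|_P$ is exponentially smaller than $\|\xi_t\|$.

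*Step 1: This holds in a few well separated periods.* Let $0<\varepsilon<\beta/(2d+2)$. For a large horizon $T$, put $L=\lfloor T/(2d+2)\rfloor$, and use observer $O_i$ with $i=\lceil\varepsilon T/\log2\rceil$. By 3.3 (iv), $\sum_{t<T}|r_t-\sigma_p|^2\le c\varepsilon T$ for large $T$, where $c$ depends only on $D$. Since $\lambda_P$ is continuous, we can fix $\varepsilon$ so small that, for large $T$, the average of $\ell_t$ over any $L$ consecutive periods before $T$ is at least $\lambda+2\beta$. By (9) and 3.3 (i), uniformly for $L\le t\le T$,

$$w_t\le e^{-\lambda t+o(T)},\qquad e_t\le e^{-\lambda t-\varepsilon T+o(T)}.$$

For $0\le j\le d$, let $\tau_0=(2j+1)L$. On the interval $\tau_0\le\tau\le\tau_0+L$, put

$$G(\tau)=\sum_{\tau_0\le t<\tau}(\ell_t-\lambda-\beta).$$

The maximum of $G$ is at least $\beta L\ge\varepsilon T$. Let it be attained at $t_j+1$. Then $t_j\ge\tau_0$, $\ell_{t_j}\ge\lambda+\beta>0$, and $G(t_j)\ge\max G-\log k$.

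If $e_t\le\eta w_t$ for all $\tau_0\le t<t_j$, then (8) gives

$$w_{t_j}\le T^cw_{\tau_0}e^{-\lambda(t_j-\tau_0)-G(t_j)}\le e^{-\lambda t_j-\varepsilon T+o(T)}.$$

Otherwise, let $\tau-1$ be the last period before $t_j$ in which $e_t>\eta w_t$. Then $w_\tau\le(1+1/\eta)e_{\tau-1}\le e^{-\lambda\tau-\varepsilon T+o(T)}$. Since $G(t_j)-G(\tau)\ge-\log k$, applying (8) from $\tau$ gives the same bound on $w_{t_j}$.

We have obtained periods $L\le t_0<\cdots<t_d<T$, at least $L$ apart. By 3.3 (ii), followed by 3.3 (i), they satisfy

$$\|\theta[y_{t_j}]\|_P\le e^{-\lambda t_j-\varepsilon T+o(T)}\quad\text{for every }\theta\in K^0_T.\tag{11}$$

*Step 2: These periods nearly force $g_\theta$ to preserve $V(P)$.* For $0\le j<d$, put $z_j=e^{\lambda t_j}(\xi_{t_{j+1}}-\xi_{t_j})$. By (9), $|z_j|\le e^{o(T)}$. By 4.1 (ii), the affine hull of $\xi_{t_0},\dots,\xi_{t_j}$ is at distance at least $e^{-\lambda t_j-o(T)}$ from the origin, whereas $|\xi_{t_{j+1}}|\le e^{-\lambda t_j-\lambda L+o(T)}$. Therefore $z_j$ is at distance at least $e^{-o(T)}$ from the span of $z_0,\dots,z_{j-1}$.

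The $z_j$ thus span a $d$-dimensional space $Z$, and their Gram determinant is at least $e^{-o(T)}$. By Cramer's rule, every unit vector in $Z$ is a combination of them with coefficients of size at most $e^{o(T)}$. Since $g_\theta z_j=e^{\lambda t_j}(\theta[y_{t_{j+1}}]-\theta[y_{t_j}])$, (11) gives

$$\|g_\theta z\|_P\le e^{-\varepsilon T+o(T)}|z|\quad\text{for }z\in Z,\ \theta\in K_T^0.$$

Taking $\theta=\pi_p$ shows that every unit vector in $Z$ is within $e^{-\varepsilon T+o(T)}$ of $V(P)$. The two spaces have the same dimension, so the same is true with their roles exchanged. The maps $g_\theta$ are uniformly bounded on the cube. Hence

$$\|g_\theta u\|_P\le e^{-\varepsilon T+o(T)}|u|\quad\text{for }u\in V(P),\ \theta\in K^0_T.\tag{12}$$

*Step 3: The bound holds in all late periods.* Now use a fixed observer $O_i$. By 3.3 (iii and ii), $\ell_t>\lambda+2\beta$ and $\|\xi_t\|_P\le w_t$ for large $t$. For $\theta,\theta'\in K_{t+1}$,

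$$(\theta-\theta')[y_{t+1}-y_t]=(g_\theta-g_{\theta'})(\xi_{t+1}-\xi_t).$$

The component of $\xi_{t+1}-\xi_t$ in $V(P)$ has length at most $e^{-\lambda t+o(t)}$, and (12) applies to it with $T=t+1$. The orthogonal component has length at most $c(w_t+w_{t+1})$, and $g_\theta-g_{\theta'}$ has norm at most $c2^{-i}$. Therefore

$$e_t\le e^{-(\lambda+\varepsilon)t+o(t)}+c2^{-i}(2w_t+e_t),$$

with $c$ independent of $i$. For $i$ large enough, this gives $e_t\le e^{-(\lambda+\varepsilon)t+o(t)}+\eta w_t/2$.

In each late period, then, either $e_t\le\eta w_t$ or $w_{t+1}\le e^{-(\lambda+\varepsilon)t+o(t)}$. Apply (8) with $\tau'=T$, starting just after the last late period before $T$ in which $e_t>\eta w_t$, or from a fixed late period if there is none. Since $\beta>\varepsilon$, we obtain

$$\|\xi_T\|_P\le w_T\le e^{-(\lambda+\varepsilon)T+o(T)}.\tag{13}$$

To finish, choose distinct strategies $a,a'$ in one block $F$ of $P$, and put

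$$\Delta(s_p,s_q)=1_F(s_p)\,\big(\pi_p(a,s_q)-\pi_p(a',s_q)\big).$$

Then $\Delta[y_t]\in V(P)$ and $\|\Delta[y_t]\|\le\|\xi_t\|_P$. By (13) and 4.1 (iii), adding a small multiple of $\Delta$ to $\pi_p$ gives an element of $C_p(s^\infty)$. The map $g_\Delta$ has rank one, and $\dim V_p\ge2$. Hence $\Delta\notin\langle\pi_p\rangle$, and $\pi_p$ is not revealed. ∎

**4.4 Corollary:** *For every BSP with absolutely continuous priors, almost surely on the event that the forecasts converge to some $\sigma$, the game is revealed if and only if $n=2$, $\sigma$ is completely mixed, and $\sigma_1$ and $\sigma_2$ are balanced. In particular, this criterion applies to $\mu$-almost every game with a unique Nash equilibrium $\sigma$.*

**4.5 Remarks:** The definition of revelation is set-theoretic, but it agrees with the Bayesian one. If $\pi_p$ is revealed, the posterior given the whole play assigns probability one to $\langle\pi_p\rangle$. If it is not revealed, that posterior almost surely assigns probability zero to $\langle\pi_p\rangle$.

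To see the latter, take a linear function $L$ which vanishes on $\langle\pi_p\rangle$ but not at some $\theta\in C_p(s^\infty)$. A short segment from $\pi_p$ in the direction $\theta$ lies in every $K^0_{pt}$. The ranges of $L$ on these sets therefore have length at least some $w>0$. By (4), each finite-horizon posterior under $\Pr$ gives the open set $\{|L|<\delta\}$ probability at most $2D\delta/w$. These posteriors almost surely converge weakly to the posterior given the whole play, which thus gives $\{L=0\}$ probability zero. The posterior under $\mu$ is almost surely absolutely continuous with respect to the posterior under $\Pr$.

**4.6 Example:** In the $3\times3$ case the proof identifies exactly what remains hidden. Suppose that the forecasts converge to a completely mixed $\sigma$ and that $\sigma_p$ is unbalanced. Let $a,a'$ be its two most probable strategies, and let $f=\pi_p(a,\cdot)-\pi_p(a',\cdot)$. Then, almost surely, the linear span of $C_p(s^\infty)$ is

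$$\{\theta:\ \theta[\sigma_q]=0\ \text{ and }\ \theta(a,\cdot)-\theta(a',\cdot)\in\mathbb Rf\}.$$

Indeed, by (3) we may take $P$ to separate $\{a,a'\}$ from the third strategy. Given $\theta[\sigma_q]=0$, the second condition says that $g_\theta$ preserves the line $V(P)$. If $\theta\in C_p(s^\infty)$, this follows by applying (12) to $\pi_p+\alpha\theta$, for a small $\alpha>0$, and letting $T\to\infty$.

Conversely, suppose that $\theta$ satisfies both conditions. After subtracting a multiple of $\pi_p$, we may assume that $g_\theta$ vanishes on $V(P)$. Then $\theta[y_t]=(\xi_t(a)-\xi_t(a'))u$ for a fixed $u\in V_p$. Adding a small multiple of $\theta$ to $\pi_p$ preserves every comparison of $a$ with $a'$. It preserves the other comparisons by (13) and 4.1 (i).

Thus, of the five parameters of the payoff matrix, the equilibrium determines two, the approach to equilibrium reveals one more, and two are never learned.

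## 5. Conclusion

When priors are absolutely continuous and forecasts converge, the limiting strategies almost surely decide whether Bayesian players learn the game. If the limit is completely mixed, they also decide how fast the equilibrium is learned. The prior and the selection of Bayesian Nash equilibria affect these conclusions only by affecting whether and where the forecasts converge.

Several cases are not covered. Forecasts which alternate among equilibria test the payoff functions near more than one point, and may reveal more. Theorem 3.7 does not give the exponent when some strategies are unused in equilibrium. Finally, for unbalanced strategies with $k\ge4$, we have exhibited hidden payoff directions without determining all of them. It seems likely that they are described by the chain of partitions obtained by minimizing (2) repeatedly, but this has not been proved here.
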